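\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Multi-Teacher Aggregation Operators: An Elementary Proof of Existence and Non-Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flouro and Chadwick~\cite{source} proposed five axioms for merging the predictions of several teachers in knowledge distillation. Their main result is that the axioms can be satisfied, and in more than one way. Their argument appeals to weighted averaging, information projection and regularized divergence minimization. We give a complete proof from weighted averaging alone. One explicit temperature map, containing a free constant, yields both existence and non-uniqueness.

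We also prove the stronger form in which the temperature map is fixed in advance and the pooling rules themselves must differ. Adding one term to the weighted average gives a continuum of conforming operators that are non-linear in the weights. The proofs use no divergence, optimization or differentiation, and they cover zero probabilities, zero weights and tied maxima.
\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Opinion Pooling, Temperature Scaling, Weight Monotonicity, Non-Uniqueness
\end{IEEEkeywords}

\subsection*{Why This Proof Is Needed}
The argument in~\cite{source} names three kinds of operator but does not carry out the verification of the axioms. A reader who wants to check it must formulate two optimization problems and study how their solutions depend on the inputs. For the usual geometric mean, the check fails. This paper replaces that task with a few lines of algebra.

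\section{Introduction}

In knowledge distillation~\cite{hinton}, a student model is trained on the softened predictions of a teacher. With several teachers, those predictions must first be merged into one target. Flouro and Chadwick impose five axioms on the merging rule. They state that non-trivial conforming rules exist and are not unique~\cite[Theorems III.1 and III.2]{source}.

We address the following question: \emph{How little is needed to prove these two statements in full?}

\subsection{Motivation: The Two Obstacles}

Only two of the axioms call for any care.

\begin{enumerate}
\item \emph{Temperature Limits:} The usual scaling, proportional to $p(i)^{1/T}$, keeps a zero probability at zero. It therefore need not tend to the uniform distribution as $T\to\infty$.

\item \emph{Weight Monotonicity:} Moving weight between two teachers must move every token's probability in a prescribed direction, however little the teachers disagree on that token. A normalizing constant shared by all tokens can reverse this direction.
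\end{enumerate}

\subsection{Related Work}

The weighted average is Stone's linear opinion pool~\cite{stone}; see~\cite{genest} for a survey of pooling. It is offered as a conforming operator in~\cite[Example II.3]{source}, with the temperature map unspecified. Our existence proof completes that example.

The closest work on temperature maps is~\cite[Section V]{sparse}, which sketches three constructions: entropy projection, normalized power-like transforms, and mixing with the uniform distribution. The power transform is the probability form of logit scaling~\cite{hinton,zheng}. It cannot fill in zeros, while mixing cannot sharpen. Our map composes the two, and its mixing step is classical additive smoothing.

The sequels~\cite{recursive,adaptive} argue from similar construction principles for other axiom systems. Neyman and Roughgarden~\cite{neyman} axiomatize quasi-arithmetic pools using a different monotonicity condition. We know of no earlier verified example of a non-linear pool that satisfies the axioms of~\cite{source}.

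\subsection{Constructive Approach}

We use one device for each obstacle.

\begin{enumerate}
\item \emph{Shift:} For $T>1$, add a multiple of $T-1$ to every probability before taking the power.

\item \emph{Perturbation:} Add to the weighted average a term proportional to the smallest disagreement between teachers. Such a term is too small to reverse the effect of any weight transfer.
\end{enumerate}

The second device rests on the standard fact that an increasing linear function stays increasing under a small Lipschitz perturbation. It also uses the familiar product of barycentric coordinates to vanish on the boundary of a simplex. The step specific to this problem is the scaling by the smallest disagreement.

\subsection{Contributions}

\begin{enumerate}
\item Existence and non-uniqueness from one formula (Theorems~\ref{thm:exist} and~\ref{thm:nonunique})
\item Non-linear conforming operators for every fixed temperature map (Theorem~\ref{thm:fixed})
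\item Two corrections to claims that accompany the original theorem (Section~\ref{sec:landscape}), neither of which is used in the proof
\end{enumerate}

\section{Axiomatic Framework}

This section restates the setting of~\cite{source} and makes its conventions explicit.

\subsection{Setup and Notation}

Write $\Delta_n$ for the closed probability simplex in $\mathbb{R}^n$ and $e_1,\dots,e_n$ for its vertices. There are $V\ge2$ tokens and $K\ge1$ teachers. (For $V=1$ there is only one distribution.) Let $u$ be the uniform distribution on the tokens. A vector is \emph{positive} if all its entries are.

\begin{definition}[Aggregation Operator]
An aggregation operator takes distributions $p^{(1)},\dots,p^{(K)}\in\Delta_V$, temperatures $T_1,\dots,T_K>0$ and weights $w\in\Delta_K$, and returns a vector $q\in\mathbb{R}^V$. We write $q_w$ when only the weights vary.
\end{definition}

\begin{definition}[Temperature Map]
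A temperature map is a continuous map $(p,T)\mapsto F_T(p)$ from $\Delta_V\times(0,\infty)$ to $\Delta_V$ such that:
\begin{itemize}
\item $F_T(p)$ is positive whenever $p$ is;
\item $F_1(p)=p$;
\item $F_T(p)\to u$ as $T\to\infty$;
\item $F_T(p)$ tends to the uniform distribution on the maximizers of $p$ as $T\to0^+$.
\end{itemize}
The scaled distribution of teacher $k$ is
$$r_k=F_{T_k}(p^{(k)}).$$
\end{definition}

The last limit is one-hot when the maximizer is unique. For ties we follow the convention of~\cite[Axiom 5]{sparse}, on which~\cite{source} builds. Remark~\ref{rem:ties} covers the alternative of breaking ties.

\subsection{The Five Axioms}

\noindent\textbf{Axiom 1} (Convexity Preservation).
The output $q$ lies in $\Delta_V$.

\smallskip
\noindent\textbf{Axiom 2} (Positivity Inheritance).
If every $p^{(k)}$ is positive, so is $q$.

\smallskip
\noindent\textbf{Axiom 3} (Weight Monotonicity).
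Suppose $r_k(i)>r_\ell(i)$ and $w_\ell>0$. For all sufficiently small $\delta>0$, the transfer
\begin{equation}\label{eq:transfer}
w'=w+\delta(e_k-e_\ell)
\end{equation}
gives $q_{w'}(i)>q_w(i)$.

\textit{Formalization note:} A transfer preserves the total weight, so the renormalization in~\cite{source} has no effect. If $w_\ell=0$, no transfer stays in $\Delta_K$. We will prove the strict inequality on the whole range $0<\delta\le w_\ell$.

\smallskip
\noindent\textbf{Axiom 4} (Continuity).
The output depends continuously on the full tuple of distributions, temperatures and weights.

\smallskip
\noindent\textbf{Axiom 5} (Temperature Coherence).
The contribution of teacher $k$ equals $p^{(k)}$ at $T_k=1$, tends to $u$ as $T_k\to\infty$, and tends to the one-hot vector at the maximizer of $p^{(k)}$ as $T_k\to0^+$.

\textit{Formalization note:} The word ``contribution'' is not defined in~\cite{source}. It may mean the scaled distribution through which teacher $k$ enters the operator, or the output at $w=e_k$. For every operator we construct, both equal $r_k$.

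\smallskip
An operator is \emph{conforming} if it satisfies Axioms~1--5.

\section{Existence and Non-Uniqueness Theorems}

\begin{lemma}[Shifted Power Scaling]\label{lem:temp}
For every $c>0$, the formula
\begin{equation}\label{eq:temp}
F_T(p)(i)=\frac{a_i^{1/T}}{\sum_j a_j^{1/T}},\qquad a_i=p(i)+c\,(T-1)_+,
\end{equation}
where $x_+=\max(x,0)$, defines a temperature map.
\end{lemma}

\begin{proof}
Since $a_i\ge p(i)$, the denominator never vanishes and positivity is preserved. The map is continuous because $a^{1/T}$ is continuous on $a\ge0$, $T>0$. For $T\le1$ we have $a_i=p(i)$. This gives $F_1(p)=p$, and dividing numerator and denominator by $(\max_j p(j))^{1/T}$ gives the limit at $0$. For large $T$ we have $1\le a_i\le1+cT$, so every $a_i^{1/T}$ tends to $1$ and $F_T(p)\to u$.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
For any temperature map, and in particular for~\eqref{eq:temp}, the weighted average
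$$m_w=\sum_k w_k r_k$$
is a non-trivial conforming operator.
\end{theorem}

\begin{proof}
A convex combination of distributions is a distribution, and it is positive if they all are. This gives Axioms~1 and~2. Axioms~4 and~5 are inherited from the temperature map. Under the transfer~\eqref{eq:transfer},
\begin{equation}\label{eq:linear}
m_{w'}(i)-m_w(i)=\delta\,\bigl(r_k(i)-r_\ell(i)\bigr)>0,
\end{equation}
which is Axiom~3. The operator is non-trivial because it returns $r_k$ at $w=e_k$, and so depends on every teacher and every temperature.
\end{proof}

\begin{theorem}[Non-Uniqueness]\label{thm:nonunique}
Different values of $c$ in~\eqref{eq:temp} give different conforming operators $m$.
\end{theorem}

\begin{proof}
If every teacher has distribution $e_1$ and temperature $2$, then $m_w(2)/m_w(1)=\sqrt{c/(1+c)}$, which determines $c$.
\end{proof}

This proves both theorems as stated in~\cite{source}. The discussion there asserts more: that different rules can pool the \emph{same} scaled distributions, and that some of these rules are non-linear in the weights. One extra term gives this too.

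\begin{theorem}[Non-Uniqueness for a Fixed Temperature Map]\label{thm:fixed}
Let $K\ge2$, fix any temperature map, and put
$$\gamma=\min_{i}\,\min_{k\ne\ell}|r_k(i)-r_\ell(i)|,\qquad \pi(w)=w_1\cdots w_K.$$
The operators
\begin{equation}\label{eq:perturb}
q_w=m_w+\theta\,\gamma\,\pi(w)\,(r_1-r_2),\qquad 0\le\theta<1,
\end{equation}
are conforming and pairwise distinct. For $\theta>0$ they are not affine in $w$.
\end{theorem}

\begin{proof}
\emph{Axioms 1, 2, 4 and 5.} Formula~\eqref{eq:perturb} moves weight $\theta\gamma\pi(w)\in[0,w_2]$ from teacher~2 to teacher~1. So $q_w$ is still a convex combination of the $r_k$, which gives Axioms~1 and~2. It is a continuous function of $(r_1,\dots,r_K,w)$ and equals $r_k$ at $w=e_k$, which gives Axioms~4 and~5.

\emph{Axiom 3.} Let $d=r_k(i)-r_\ell(i)>0$ and $0<\delta\le w_\ell$. All weights lie in $[0,1]$, so
$$|\pi(w')-\pi(w)|\le|w'_kw'_\ell-w_kw_\ell|=\delta\,|w_\ell-w'_k|\le\delta.$$
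Since $|r_1(i)-r_2(i)|\le1$ and $\gamma\le d$, equation~\eqref{eq:linear} gives
$$q_{w'}(i)-q_w(i)\ge\delta d-\theta\gamma\delta\ge(1-\theta)\,\delta d>0.$$

\emph{Distinctness.} Set all temperatures to $1$, and take as teachers $K$ distinct points of the segment from $u$ to $e_1$. Any two of them differ in every coordinate, so $\gamma\,(r_1-r_2)\ne0$. At positive weights, the added term in~\eqref{eq:perturb} therefore determines $\theta$. For $\theta>0$ this term vanishes at every vertex of $\Delta_K$ but not identically, so it is not affine in $w$.
\end{proof}

\begin{remark}[No Degeneracy]
The operators~\eqref{eq:perturb} ignore a teacher of weight zero. They also keep each $q(i)$ between $\min_k r_k(i)$ and $\max_k r_k(i)$, and so preserve unanimous predictions. Non-uniqueness thus survives these additional requirements. We offer the operators as witnesses and claim no advantage for them in training.
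\end{remark}

\begin{remark}[Breaking Ties]\label{rem:ties}
To obtain a one-hot limit even at tied maxima, add $i\sqrt{T}\,(1-T)_+$ to $a_i$ in~\eqref{eq:temp}. Only the limit at $0$ needs a new check. Let $j$ be the largest index that maximizes $p$. For small $T$ we have $a_j\le2$ and $a_j-a_i\ge\sqrt{T}/2$ for all $i\ne j$. Hence
$$(a_i/a_j)^{1/T}\le\bigl(1-\sqrt{T}/4\bigr)^{1/T}\le e^{-1/(4\sqrt{T})}\to0,$$
and $F_T(p)\to e_j$. The three theorems then hold under this convention with the same proofs.
\end{remark}

\section{Theoretical Landscape: Limits of the Axioms}\label{sec:landscape}

Geometric means are listed as conforming in~\cite{source}, and would be a natural alternative to~\eqref{eq:perturb}. In their usual form they cannot serve.

\begin{proposition}[Failure of the Geometric Mean]\label{prop:geo}
The rule $q(i)\propto\prod_k r_k(i)^{w_k}$ violates Axiom~3 for $K=2$ and $V=3$.
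\end{proposition}

\begin{proof}
At unit temperatures, take
$$r_1=\tfrac1{14}(4,9,1),\qquad r_2=\tfrac1{21}(4,1,16),$$
so that $r_1(1)>r_2(1)$. The function $g(t)=q_{(t,1-t)}(1)$ is continuous on $[0,1]$, and $g(1/2)=4/11>4/14=g(1)$. It therefore attains its maximum at some $t<1$. At that point $w_2>0$, yet no transfer to teacher~1 increases $q(1)$.
\end{proof}

Non-uniqueness also limits the Jensen bound~\cite[Theorem IV.7]{source}, which is stated for every conforming operator but proved for the weighted average.

\begin{proposition}[Scope of the Jensen Bound]\label{prop:jensen}
If $q\in\Delta_V$ satisfies
$$\KL(q\|s)\le\sum_k w_k\KL(r_k\|s)$$
for every positive $s\in\Delta_V$, then $q=m_w$.
\end{proposition}

\begin{proof}
The left side minus the right side equals
$$C+\sum_i\bigl(q(i)-m_w(i)\bigr)\log\frac1{s(i)},$$
where $C$ is finite and independent of $s$. If $q\ne m_w$, then $q(i)>m_w(i)$ for some $i$. Let $s(i)\to0$ with the other coordinates of $s$ equal to each other. The difference tends to $+\infty$, a contradiction.
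\end{proof}

In particular, the bound fails for~\eqref{eq:perturb} whenever $\theta>0$, so it does not follow from Axioms~1--5.

\begin{table*}[t]
\centering
\caption{Comparison of the Two Arguments for Existence and Non-Uniqueness}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
Step & Argument in~\cite{source} & This paper \\
\midrule
Constructions & Averaging, projection, divergence minimization & Averaging, with one optional term \\
Tools & R\'enyi divergence, entropy, convex optimization & Elementary limits and inequalities \\
Temperature map & Unspecified & Explicit on the closed simplex (Lemma~\ref{lem:temp}) \\
Weight monotonicity & Asserted for small transfers & Proved for every feasible transfer \\
Distinctness & Asserted for three families & Proved for a continuum, from one input \\
Non-linear operators & Geometric and entropic, without formulas & Formula~\eqref{eq:perturb} \\
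\bottomrule
\end{tabular}
\end{table*}

\section{Comparison to the Earlier Proof}

Table~\ref{tab:comparison} sets the two arguments side by side. The printed proof in~\cite{source} is also brief, because it omits the verifications. To complete either of its optimization-based constructions, one would have to choose an objective and show that its minimizer is well defined, positive, continuous up to the boundary, and monotone in the weights at every token. Proposition~\ref{prop:geo} shows that the last step can fail. No formulas are given there for the R\'enyi and entropic variants, and we make no claim about them.

The proof given here has no minimizer to study and imports no result from earlier papers. The stated theorems need only the two limits in Lemma~\ref{lem:temp}, the identity~\eqref{eq:linear} and one evaluation. The only further estimate in the stronger form is that a transfer of size $\delta$ changes the product of the weights by at most $\delta$.

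\section{Conclusion}

Existence and non-uniqueness for the five aggregation axioms both follow from the weighted average. Shifting the power transform makes the average conform on the whole simplex, and the size of the shift is free. With two or more teachers the pooling rule remains undetermined even after the temperature map is fixed, because a perturbation scaled by the smallest disagreement between teachers cannot disturb weight monotonicity.

\end{document}
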